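\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pihat}{\hat{\pi}}
\newcommand{\Ccal}{\mathcal{C}}

\title{A Short Proof of the Convex Formulation\\ of Inverse Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse optimal transport (OT) asks for a cost function that explains an observed transport plan. Ma, Sun, Ye, Zha and Zhou proved that, under entropy regularization, this bi-level problem is equivalent to minimizing one convex functional plus an arbitrary regularizer. We give a short proof of their theorem that uses one identity twice and takes one derivative. It quotes no duality theorem and no formula for the optimal plan, and it covers discrete and continuous spaces at once. Convexity and uniqueness follow in a few more lines. The theorem presupposes that the dual forward problems have solutions. In an appendix we show, by elementary means, that the equivalence survives without this assumption.
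\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph{Inverse optimal transport}
Fix probability measures $\mu$ on $X$ and $\nu$ on $Y$, a reference measure $\lambda$ on $X\times Y$, and a weight $\varepsilon>0$. Entropy regularized OT \citep{cuturi2013} assigns to a cost $c(x,y)$ a plan $\pi^c$ in the set $\Pi(\mu,\nu)$ of couplings of $\mu$ and $\nu$. To recover the cost from an observed plan $\pihat\in\Pi(\mu,\nu)$, \citet{ma2020} consider the bi-level problem
\begin{equation}
\label{eq:bilevel}
\min_{c}\ \KL(\pihat,\pi^c)+\varepsilon^{-1}R(c),
\qquad
\pi^c=\argmin_{\pi\in\Pi(\mu,\nu)}\Big\{\int c\,d\pi-\varepsilon H(\pi)\Big\}.
\end{equation}
Here $H$ is the entropy, $\KL$ is the Kullback--Leibler divergence, and $R$ is a penalty or a constraint. Their main theorem states that \eqref{eq:bilevel} is equivalent to the single-level problem
\begin{equation}
\label{eq:single}
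\min_{\alpha,\beta,c}\ E(\alpha,\beta,c)+R(c),
\end{equation}
where $\alpha=\alpha(x)$, $\beta=\beta(y)$ and
\[
E(\alpha,\beta,c):=\int c\,d\pihat-\int\alpha\,d\mu-\int\beta\,d\nu
+\varepsilon\int e^{(\alpha+\beta-c)/\varepsilon}\,d\lambda .
\]

\paragraph{Motivation}
The theorem allows one to learn a cost without solving a forward OT problem at every iteration. Its original proof takes from Lagrangian duality the formula for $\pi^c$ in terms of the optimal dual variables. It substitutes this formula into the upper-level objective to get an intermediate problem, evaluates $E$ at the dual optimum in a second computation, and then matches the two results. We show that the quoted formula and both computations come from the same identity.

\paragraph{Approach}
Consider the divergence from a coupling $\pi$ to the unnormalized density $e^{(\alpha+\beta-c)/\varepsilon}$. For fixed $c$, it splits into a function of $\pi$ and a function of $(\alpha,\beta)$. Up to constants, the first is the lower-level objective of \eqref{eq:bilevel} and the second is $E$. The upper-level objective is a value of this same divergence, so nothing remains to be matched.

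\paragraph{Novelty and contributions}
The main theorem is due to \citet{ma2020}, and our tools are classical. The contribution is the economy of the argument.
\begin{itemize}
\item We prove the equivalence for an \emph{arbitrary regularizer}, on discrete and continuous spaces, with \emph{no result on forward OT as input}. The whole proof is the identity \eqref{eq:gap} and the two paragraphs following Theorem~\ref{thm:main}.
\item We obtain the accompanying convexity and uniqueness statements \emph{without second variations}.
\item We extend the equivalence to costs for which \emph{the dual problem has no solution}. This part is not needed for the original theorem.
\end{itemize}

\paragraph{Organization}
Section~\ref{sec:related} reviews earlier proofs and the sources of our tools. Section~\ref{sec:proof} contains the proof, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:general} treats the existence of dual solutions and what happens in their absence.

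\section{Related Work}
\label{sec:related}

\paragraph{Cost Learning for OT}
The convexity of likelihood estimation in entropic matching models goes back at least to \citet{dupuy2014}. \citet{andrade2024} treat the likelihood as a Fenchel--Young loss and reach the single-level problem through Fenchel duality. \citet{bao2025} extend the reformulation to Bregman regularizers. The shortest earlier proof of the equivalence that we know is that of \citet[Proposition~3.3]{bao2026}, for finite spaces and one or more strictly positive observations. Like the original, it takes the forward optimality conditions as given and evaluates the two objectives separately. On finite spaces, \citet{carlier2023} and \citet{bao2026} write $E$ as a strictly convex function composed with a linear map, and we use the same observation in Theorem~\ref{thm:convex}. Econometricians know that the first-order conditions of this Poisson-type loss enforce the marginals \citep{fally2015}.

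\paragraph{Duality for Forward OT}
Our identity \eqref{eq:gap} is the familiar expression of a duality gap as a divergence, and is closely related to the Pythagorean identity of \citet{csiszar1975}. Its special case at the optimal plan appears, for instance, in \citet[Lemma~2.13]{brannan2027}. That a dual maximizer yields the optimal plan is also standard \citep{dimarino2020,nutz2022}. Our point is that the identity which verifies this fact, when read at $\pihat$, already proves the theorem on inverse OT.

\paragraph{Information Projections}
The facts about forward OT proved in Appendix~\ref{app:general} belong to the general theory presented by \citet{nutz2022}. \citet{brannan2027} give a direct treatment for integrable costs through entropic transforms, localization and weak compactness, which also yields $L^1$ convergence of the dual variables. We need less, and we combine three older ideas. The first is the use of geometric means to make a minimizing sequence converge, as in the reverse information projections of \citet{csiszar2003}. The second is that limits of sums $\alpha(x)+\beta(y)$ are again such sums \citep{borwein1992}. The third is the separate truncation of the two summands, as in \citet{beiglbock2011}.

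\section{Proposed Proof}
\label{sec:proof}

\subsection{Preliminaries on Entropy Regularized OT}

Let $(X,\lambda_X)$ and $(Y,\lambda_Y)$ be $\sigma$-finite measure spaces, and let $\lambda=\lambda_X\otimes\lambda_Y$. Counting measures give the discrete case and Lebesgue measures give the continuous case. A plan without a density has entropy $-\infty$, so we regard $\Pi(\mu,\nu)$ as a set of densities with respect to $\lambda$. We put $H(\pi):=-\int\pi(\log\pi-1)\,d\lambda$. Changing $H$ by an additive constant does not affect \eqref{eq:bilevel}.

We spell out the integrability that is implicit in \citet{ma2020}. The observation $\pihat$ has finite entropy. A \emph{cost} is a real-valued $\pihat$-integrable function, and \emph{potentials} are real-valued functions $\alpha\in L^1(\mu)$ and $\beta\in L^1(\nu)$. In \eqref{eq:bilevel} and \eqref{eq:single}, $c$ ranges over any set $\Ccal$ of costs, and $R:\Ccal\to(-\infty,\infty]$ is any function. If $X$ and $Y$ are Borel subsets of Euclidean spaces, one may also require all potentials to be continuous. Our proofs cover both conventions. Under either one, a finite measure on $X$ or $Y$ is determined by its integrals of bounded potentials.

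To a triple $(\alpha,\beta,c)$ we attach the density $q:=e^{(\alpha+\beta-c)/\varepsilon}$. The forward objective and the dual objective are
\[
J_c(\pi):=\int(c+\varepsilon\log\pi-\varepsilon)\,\pi\,d\lambda,
\qquad
G_c(\alpha,\beta):=\int\alpha\,d\mu+\int\beta\,d\nu-\varepsilon\int q\,d\lambda .
\]
Thus $J_c$ is the lower-level objective of \eqref{eq:bilevel}, written as one integral, and $E=\int c\,d\pihat-G_c$. A \emph{dual solution} for $c$ is a maximizer of $G_c$ with finite value. We assume no relation between $J_c$ and $G_c$.

\subsection{The Gap Identity}

For measurable $p,q\ge0$, let
\[
D(p,q):=\int\Big(p\log\frac pq-p+q\Big)\,d\lambda\ \in[0,\infty].
\]
The integrand is read as $q$ if $p=0$, and as $\infty$ if $q=0<p$. It is nonnegative and vanishes only where $p=q$. For probability densities, $D=\KL$.

If $q$ is the density of $(\alpha,\beta,c)$, then $\varepsilon$ times the integrand of $D(\pi,q)$ is
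\[
(c+\varepsilon\log\pi-\varepsilon)\,\pi-(\alpha+\beta)\,\pi+\varepsilon q .
\]
Integrating, we find that whenever $q$ is integrable, $J_c$ is well defined with values in $(-\infty,\infty]$ and
\begin{equation}
\label{eq:gap}
\varepsilon D(\pi,q)=J_c(\pi)-G_c(\alpha,\beta)
\qquad\text{for all }\pi\in\Pi(\mu,\nu).
\end{equation}
At $\pi=\pihat$ this reads
\begin{equation}
\label{eq:E-is-D}
E(\alpha,\beta,c)=\varepsilon D(\pihat,q)+\varepsilon H(\pihat).
\end{equation}
If $q$ is not integrable, both sides of \eqref{eq:E-is-D} are $+\infty$.

\subsection{Inverse OT and Its Single-Level Formulation}

\begin{theorem}[{\citealp[Theorem~1]{ma2020}}]
\label{thm:main}
For each $c\in\Ccal$, let $(\alpha^c,\beta^c)$ be a dual solution. Then $c^*$ solves \eqref{eq:bilevel} if and only if $(\alpha^{c^*},\beta^{c^*},c^*)$ solves \eqref{eq:single}.
\end{theorem}

\begin{proof}
Fix $c$, and let $q^c$ be the density of $(\alpha^c,\beta^c,c)$. It is integrable because the dual value is finite. For a bounded potential $f$ on $X$, the function $t\mapsto G_c(\alpha^c+tf,\beta^c)$ is maximal at $0$, so its derivative there, $\int f\,d\mu-\int fq^c\,d\lambda$, vanishes. The same holds on $Y$, and hence $q^c\in\Pi(\mu,\nu)$. By \eqref{eq:gap}, $J_c$ differs from $\varepsilon D(\cdot,q^c)$ by a constant on $\Pi(\mu,\nu)$. Its unique minimizer is therefore $\pi^c=q^c$.

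Maximizing $G_c$ is the same as minimizing $E(\cdot,\cdot,c)$, so \eqref{eq:E-is-D} gives
\[
\min_{\alpha,\beta}E(\alpha,\beta,c)=E(\alpha^c,\beta^c,c)
=\varepsilon\,\KL(\pihat,\pi^c)+\varepsilon H(\pihat).
\]
Add $R(c)$ and minimize over $c$. The right side becomes $\varepsilon$ times the objective of \eqref{eq:bilevel} plus a finite constant, which proves the claim.
\end{proof}

The second theorem of \citet{ma2020} shows that $E$ is convex and describes its minimizers up to the following relation.

\begin{definition}
Two triples are \emph{equivalent} if their functions $\alpha+\beta-c$ agree $\lambda$-almost everywhere.
\end{definition}

If the triples are continuous and $\lambda$ charges every nonempty open set, as in their setting, this is the same as agreement everywhere.

\begin{theorem}
\label{thm:convex}
The functional $E$ has the following properties.
\begin{enumerate}
\item[(i)] It is jointly convex in $(\alpha,\beta,c)$.
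\item[(ii)] It takes the same value on equivalent triples, and so induces a functional $\widetilde E$ on equivalence classes.
\item[(iii)] If $(\alpha^*,\beta^*,c^*)$ solves \eqref{eq:single} with finite value, then $\pi^{c^*}=e^{(\alpha^*+\beta^*-c^*)/\varepsilon}$.
\item[(iv)] If $\Ccal$ and $R$ are convex, all such solutions are equivalent. In particular, when $R=0$, their class is the unique minimizer of $\widetilde E$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $u=(\alpha+\beta-c)/\varepsilon$ is linear in the triple, and $E=\varepsilon\int(e^u-\pihat u)\,d\lambda$. This gives (i) and (ii). In (iii), $(\alpha^*,\beta^*)$ is a dual solution for $c^*$, so the first paragraph of the previous proof applies.

For triples $\phi,\phi'$ with integrable densities $q,q'$, the linear terms of $E$ cancel in
\begin{equation}
\label{eq:mid}
E(\phi)+E(\phi')-2E\Big(\frac{\phi+\phi'}{2}\Big)
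=\varepsilon\int\big(\sqrt q-\sqrt{q'}\big)^2\,d\lambda .
\end{equation}
If both triples solve \eqref{eq:single} and $R$ is convex, the left side is at most $0$. Hence $q=q'$ almost everywhere, which is (iv).
\end{proof}

The original wording of (iv) omits the condition $R=0$, although its proof concerns minimizers of $E$ alone. The condition cannot simply be dropped. On a finite space, take a positive $\pihat\ne\mu\otimes\nu$ and let $R$ force $c=0$. Then solutions of \eqref{eq:single} have $q=\mu\otimes\nu$, whereas by \eqref{eq:E-is-D} the minimizers of $E$ over all triples have $q=\pihat$.

\section{Conclusion}
\label{sec:conclusion}

The forward objective, the dual objective and the loss of inverse OT are all read off from the divergence $D(\pi,q)$. Minimizing it over the potentials makes $q$ a coupling, and a coupling of this form is the optimal plan. The equivalence theorem of \citet{ma2020} follows directly, with no appeal to duality theory.

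\appendix

\section{Equivalence without Dual Solutions}
\label{app:general}

The statement of Theorem~\ref{thm:main}, like the original, takes dual solutions as given. They need not exist: since $q>0$, there are none if $\mu$ vanishes on a set of positive $\lambda_X$-measure. The next theorem asks only that $E(\cdot,\cdot,c)$ be finite somewhere. This holds, for instance, if $\lambda$ is finite and $c$ is bounded below.

\begin{theorem}
\label{thm:general}
Let $c$ be a cost such that $E(\alpha_0,\beta_0,c)<\infty$ for some potentials $\alpha_0,\beta_0$. Then $J_c$ has a unique minimizer $\pi^c$ on $\Pi(\mu,\nu)$, and
\begin{equation}
\label{eq:value}
\inf_{\alpha,\beta}E(\alpha,\beta,c)=\varepsilon\,\KL(\pihat,\pi^c)+\varepsilon H(\pihat).
\end{equation}
Hence, if every $c\in\Ccal$ is of this kind, the solutions of \eqref{eq:bilevel} are exactly the minimizers of $c\mapsto\inf_{\alpha,\beta}E(\alpha,\beta,c)+R(c)$.
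\end{theorem}

\begin{proof}
By \eqref{eq:E-is-D}, equation \eqref{eq:value} says that $\inf_{\alpha,\beta}D(\pihat,q)=D(\pihat,\pi^c)$. Replacing $(\alpha,\beta,c)$ by $(\alpha-\alpha_0,\,\beta-\beta_0,\,c-\alpha_0-\beta_0)/\varepsilon$ and the weight by $1$ changes neither the densities $q$ nor the minimizers of $J_c$. So assume that $\varepsilon=1$ and that $k:=e^{-c}$ is integrable. Write $J=J_c$, $G=G_c$ and $g=\sup G$. By \eqref{eq:gap}, $G(0,0)\le g\le J(\pihat)$, so $g$ is finite.

\emph{Step 1: a limiting coupling.}
Choose potentials with finite values $G_n:=G(\alpha_n,\beta_n)\to g$, and let $q_n$ be their densities. By \eqref{eq:mid},
\[
\int\big(\sqrt{q_n}-\sqrt{q_m}\big)^2\,d\lambda\le 2g-G_n-G_m .
\]
Thus $\sqrt{q_n}$ converges in $L^2(\lambda)$. Consequently $q_n$ converges to some $\rho\ge0$ in $L^1(\lambda)$ and, after passing to a subsequence, almost everywhere. For a bounded potential $f$ on $X$, let $n\to\infty$ in $G(\alpha_n+tf,\beta_n)-G_n\le g-G_n$ to get
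\[
t\int f\,d\mu-\int(e^{tf}-1)\,\rho\,d\lambda\le0\qquad\text{for all }t\in\mathbb R .
\]
Equality holds at $t=0$, so differentiation gives $\int f\,d\mu=\int f\rho\,d\lambda$. The same holds on $Y$, and hence $\rho\in\Pi(\mu,\nu)$.

\emph{Step 2: factorization.}
The products $e^{\alpha_n(x)}e^{\beta_n(y)}$ converge almost everywhere to the finite limit $\rho/k$. By Fubini's theorem, there is a point $(x_0,y_0)$ at which they have a finite positive limit, and such that they have finite limits at $(x,y_0)$ and $(x_0,y)$ for almost all $x$ and $y$. Adding opposite constants to $\alpha_n$ and $\beta_n$, we may assume that $\beta_n(y_0)=0$. Then $e^{\alpha_n}$ converges almost everywhere. Since its limit at $x_0$ is positive, $e^{\beta_n}$ also converges almost everywhere. Therefore $\rho=ke^{s}$, where $s=a(x)+b(y)$ for measurable $a,b$ with values in $[-\infty,\infty)$.

\emph{Step 3: truncation.}
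Let $T_N$ be the projection of $[-\infty,\infty]$ onto $[-N,N]$, and put
\[
a_N=T_N(a),\qquad b_N=T_N(b),\qquad s_N=a_N+b_N,\qquad r_N=ke^{s_N}.
\]
Since $T_N$ is odd, nondecreasing and $1$-Lipschitz, $s_N=T_N(a)-T_N(-b)$ lies between $0$ and $s$. Also $s_N\to s$. So $r_N$ lies between $k$ and $\rho$, and tends to $\rho$.

Let $\pi\in\Pi(\mu,\nu)$ satisfy $J(\pi)<\infty$, so that $D(\pi,k)<\infty$ by \eqref{eq:gap}. By convexity in the second argument, the integrand of $D(\pi,r_N)$ is at most the sum of the integrands of $D(\pi,k)$ and $D(\pi,\rho)$. We apply dominated convergence if $D(\pi,\rho)<\infty$, and Fatou's lemma otherwise. Together with \eqref{eq:gap}, this gives
\begin{equation}
\label{eq:limit}
D(\pi,\rho)=\lim_N D(\pi,r_N)=J(\pi)-\lim_N G(a_N,b_N).
\end{equation}

\emph{Step 4: optimality.}
We have $G(a_N,b_N)\le g$. If potentials are required to be continuous, this follows by dominated convergence, because a bounded Borel function is the almost everywhere limit of uniformly bounded continuous ones. On the other hand, Fatou's lemma gives $D(\pihat,\rho)\le\lim_nD(\pihat,q_n)=J(\pihat)-g$. Comparing with \eqref{eq:limit} at $\pihat$, we get $G(a_N,b_N)\to g$. Hence
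\begin{equation}
\label{eq:limitgap}
D(\pi,\rho)=J(\pi)-g\qquad\text{for all }\pi\in\Pi(\mu,\nu)\text{ with }J(\pi)<\infty .
\end{equation}
The plan $\rho$ is itself of this kind. Indeed $\rho s_N\ge-k$, because $te^t\ge-1$ for all real $t$. So Fatou's lemma and the marginals of $\rho$ give
\[
J(\rho)+1=\int_{\{\rho>0\}}\rho s\,d\lambda
\le\liminf_N\int\rho s_N\,d\lambda
=\lim_N\Big(G(a_N,b_N)+\int r_N\,d\lambda\Big)=g+1 .
\]
By \eqref{eq:limitgap}, $\pi^c=\rho$ is the unique minimizer of $J$, and $D(\pihat,\pi^c)=J(\pihat)-g=\inf_{\alpha,\beta}D(\pihat,q)$.
\end{proof}

The same construction supplies dual solutions in the two standard settings. By \eqref{eq:gap}, potentials whose density $q$ lies in $\Pi(\mu,\nu)$ form a dual solution, since their value $J_c(q)$ bounds $G_c$ from above. It therefore suffices to check that the functions $a,b$ of Step~2 are potentials. In both examples we take $\alpha_0=\beta_0=0$ and scale to $\varepsilon=1$.

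\begin{example}[Discrete case]
Let $X$ and $Y$ be finite, and let $\mu$ and $\nu$ have positive entries. Then $\rho$ has no zero row or column, so $a$ and $b$ are finite.
\end{example}

\begin{example}[Continuous case]
Let $X$ and $Y$ be compact sets with Lebesgue measure, let $c$ be continuous, and let $\mu$ and $\nu$ have positive continuous densities. Since $c$ is bounded and $\int\rho\,d\lambda=1$, the functions $e^a$ and $e^b$ have finite positive integrals. The first marginal of $\rho$ gives
\[
a(x)=\log\frac{d\mu}{d\lambda_X}(x)-\log\int e^{b(y)-c(x,y)}\,d\lambda_Y(y)
\]
for almost every $x$, and the right side is continuous. The same holds for $b$, so there is a continuous dual solution.
\end{example}

\end{document}
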